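# Quantized control of non-Lipschitz strict-feedback systems with known bounds: prescribed performance from one bit per state

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prescribed performance is achieved for uncertain strict-feedback systems from one bit per state. The nonlinearities have known bounding functions of arbitrary growth, the control coefficients lie between known positive constants, and a bound on the initial state is known. Firstly, each state other than the output is observed through one fixed, noisy comparator, while the output bit indicates on which side of a bounded Lipschitz envelope the output lies whenever it is outside. A sampled two-valued controller keeps all signals bounded, and keeps an output that starts in the envelope arbitrarily close to it. Secondly, for unit control coefficients, a positive locally Lipschitz bound on the first nonlinearity, and noise-free known thresholds for the first two states, we characterize the enforceable envelopes among those that initially contain an output threshold. Exact measurement of the inner states does not enlarge this class. Thirdly, counterexamples show that under bounded measurement errors neither a sensor nor the initial bound can be omitted in general.

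## I. Introduction

Prescribed performance control [2] and funnel control [3] confine a tracking error to a region chosen in advance. Their feedback laws are singular on the boundary of that region. This is an obstacle under state quantization, because a reading can jump across the boundary.

Liu, Huang, Wen, Zhou and Huang [1] avoid the singularity by barrier function-free prescribed performance control (BFPPC). Their Theorem 1 treats strict-feedback systems with unit control coefficients and non-Lipschitz nonlinearities with known bounds. Every state is read continuously by a quantizer whose error is at most $\delta_0$ on the whole real line. The gains are computed from the initial reading. The output stays in a band of half-width $\delta_M+\varepsilon$, where the constant $\delta_M$ is at least $2\delta_0$.

Other designs also need sensors that cover the operating range or are matched to the controller. Bounded measurement errors are treated with sensors of unlimited range in [4], [5], and with a global Lipschitz condition in [6]. Prescribed performance with multilevel quantizers is obtained in [7], with corrections in [8]. Three-level quantizers suffice in [9], but they are dynamic. The ternary controller of [10] quantizes a designed function of the exact state, and the controller of [11] compares error derivatives with designed boundaries. Recent sampled funnel controllers [12], [13] use real-valued measurements. The sign-only laws of [14], [15] are closest to our sensing model. They concern integrator chains without unmatched uncertainty.

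Two questions therefore arise. How much must the sensors reveal about the inner states $x_2,\dots,x_n$? Which accuracy is possible with a given output quantizer? The first question is delicate because an unmatched term can force $x_i$ to work far from its threshold. There the sensor is saturated, and the state may escape in finite time without changing its reading. We never hold $x_i$ at a virtual control. Instead, $x_i$ performs short pulses and returns to its threshold after each one. The contributions are as follows.

1) One fixed noisy comparator for each inner state suffices (Theorem 1). Time-varying uncertainties with known bounds are allowed, including control coefficients in known positive intervals. In the setting of [1, Theorem 1], only the signs of the quantized inner states are needed after the initial reading, and the final band has half-width $\delta_0+\varepsilon$ (Corollary 1). We know of no earlier result for such sensors under unmatched nonlinearities of arbitrary growth.

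2) For unit coefficients and noise-free known thresholds, under Assumption 4 below, a scalar differential equation decides whether an envelope is enforceable (Theorem 2). The answer is the same for one-bit and for exact inner measurements. With a known uniform output quantizer, the error can also be made smaller than any $\varepsilon$ outside a fraction $\varepsilon$ of the time, while it never exceeds $\delta_0+\varepsilon$.

3) If only error bounds of the sensors are known, the accuracy $\delta_0$ is optimal and in general every state needs a sensor. With one-bit sensors, the initial bound is also needed in general (Theorem 3).

The price of the coarse sensing is a large input and fast sampling, as Section V shows.

## II. BFPPC with one bit per state

### A. Problem statement and preliminaries

For $n\ge2$, consider
$$\dot x_i=f_i(t,x)+g_i(t,x)x_{i+1},\quad i=1,\dots,n,\qquad x_{n+1}=u,\quad y=x_1. \tag{1}$$
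Write $\bar x_i=(x_1,\dots,x_i)$ and $[a]_+=\max\{a,0\}$. The value of $\operatorname{sgn}0$ may be either $1$ or $-1$.

*Assumption 1:* The functions $f_i,g_i$ are measurable in $t$ and continuous in $x$, and
$$|f_i(t,x)|\le f_i^*(\bar x_i),\qquad 0<\underline g_i\le g_i(t,x)\le\overline g_i.$$
The locally bounded functions $f_i^*$ and the constants $\underline g_i,\overline g_i$ are known.

An *envelope* is a family of intervals $I(t)=[y_L(t),y_U(t)]$, where $y_L\le y_U$ are $\Lambda$-Lipschitz and bounded in modulus by $Y$.

*Assumption 2:* The controller can read bits $b_i(t)\in\{-1,1\}$ such that
$$b_1=1\ \text{ if }y>y_U(t),\qquad b_1=-1\ \text{ if }y<y_L(t), \tag{2}$$
$$b_i=\operatorname{sgn}x_i\ \text{ if }|x_i|>\delta_i,\qquad i=2,\dots,n. \tag{3}$$
In all other cases the bits are arbitrary.

*Assumption 3:* $y(0)\in I(0)$, and a constant $R$ is known with $|x_i(0)|\le R$ and $0\le\delta_i\le R$ for $i\ge2$.

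*Remark 1:* The numbers $\delta_i$ need not be small. Thus (3) covers a comparator with bounded noise, hysteresis and an unknown offset of known size. Any nonconstant monotone quantizer supplies such a bit once a bound on one of its thresholds is known.

***Control problem:*** A controller is a deterministic causal map from sensor records to locally integrable inputs. It *enforces $I$ with tolerance $\varepsilon$* if the following holds for all admissible plants, initial states and readings. A closed-loop solution exists on $[0,\infty)$, and every closed-loop solution, on whatever interval it is defined, has bounded state and input and satisfies
$$y_L(t)-\varepsilon\le y(t)\le y_U(t)+\varepsilon. \tag{4}$$
The envelope is *enforceable* if such a controller exists for every $\varepsilon>0$. Solutions are understood in the sense of Carathéodory and need not be unique.

*Lemma 1:* Let $\delta,\Delta,v\ge0$. Suppose that $z_{j+1}\le z_j+\Delta$ for all $j$, and that $z_{j+1}\le z_j-v$ whenever $z_j>\delta$. Then $z_j\le\max\{z_0-jv,\ \delta+\Delta\}$.

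*Proof:* Use induction. If $z_j\le\delta$, then $z_{j+1}\le\delta+\Delta$. Otherwise subtract $v$ from the bound for $z_j$. ∎

The next lemma describes one pulse. Let $K\ge1$, $V,T>0$ and $L\ge KV$, and let $k\ge1$ and $\ell\ge K+1$ be integers. Put $h=kT$, $H=(\ell+1)h$, $P=Vh$ and
$$p^-(t)=\min\{Vt,\ [P-KV(t-h)]_+\},\qquad p^+(t)=\min\{KVt,\ [KP-V(t-h)]_+\}.$$
These are triangles of heights $P$ and $KP$, with bases $(1+1/K)h$ and $(1+K)h$. Their means over $[0,H]$ are therefore $m$ and $K^2m$, where
$$m=\frac{(K+1)P}{2K(\ell+1)}. \tag{5}$$

*Lemma 2:* Let $\delta\ge0$ and $c\in\{-1,1\}$. Let $z$ be $L$-Lipschitz on $[0,t_*]\subset[0,H]$, with $|z(0)|\le P$. For each interval $[jT,(j+1)T]\subset[0,t_*]$, suppose that
$$VT\le\sigma_j\,[z((j+1)T)-z(jT)]\le KVT,\qquad\sigma_j\in\{-1,1\}.$$
Suppose also that $\sigma_j=c$ for $j<k$, and that $\sigma_j=-\operatorname{sgn}z(jT)$ if $j\ge k$ and $|z(jT)|>\delta$. Then on $[0,t_*]$,
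$$p^-(t)-e\le cz(t)\le p^+(t)+e,\qquad e=\max\{|z(0)|,\delta\}+3LT. \tag{6}$$
If $t_*=H$, then also $|z(H)|\le\delta+LT$.

*Proof:* By symmetry take $c=1$. At grid times $t=jT\le h$ we have $Vt\le z(t)-z(0)\le KVt$. In particular $z(h)\ge0$ if $h\le t_*$. At grid times $t\ge h$, Lemma 1 applied to $-z$ and to $z$ gives
$$-\delta-LT\le z(t)\le\max\{z(0)+KP-V(t-h),\ \delta+LT\}. \tag{7}$$
Each step has size at most $KVT$, so also $z(t)\ge z(0)+P-KV(t-h)$. Hence (6) holds at grid times with $e-2LT$ in place of $e$. Since $z$ and $p^\pm$ are $L$-Lipschitz, comparison with the preceding grid time proves (6) everywhere. Finally $z(0)+KP-\ell P\le0$, so (7) gives the claim at $t=H$. ∎

### B. Controller design

The controller uses nested periods
$$T_i=\frac{T_{i-1}}{(\ell_i+1)k_i},\qquad i=2,\dots,n,$$
where $k_i,\ell_i$ are positive integers. An interval $[jT_i,(j+1)T_i)$ is called an *$i$-slot*. The command $c_i\in\{-1,1\}$ is constant on each $i$-slot. On the $1$-slot that starts at $s$, set
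$$c_1=-b_1(s). \tag{8}$$
For $i\ge2$, on the $i$-slot that starts at $s$, set
$$c_i=\begin{cases}c_{i-1},&\text{for the first $k_i$ of the $i$-slots in each $(i-1)$-slot},\\ -b_i(s),&\text{for the remaining ones},\end{cases}\qquad u=Uc_n. \tag{9}$$
Thus each level first pushes its state in the requested direction and then returns it to the threshold.

To select the parameters, fix $X>0$, $\mu\in(0,1)$, $\nu\in(0,1]$ and $m_2\ge R+1$. Define backwards
$$K_{n+1}=1,\qquad K_i=\frac{1+\mu}{1-\mu}\,\frac{\overline g_i}{\underline g_i}\,K_{i+1}^2,\qquad\ell_i=\lceil K_i\rceil+1. \tag{10}$$
For $i=2,\dots,n$, define
$$P_i=\frac{2K_i(\ell_i+1)}{K_i+1}m_i,\qquad B_i=K_iP_i+R+2,\qquad m_{i+1}=\frac{(\ell_i+1)P_i}{(1-\mu)\underline g_iT_{i-1}}. \tag{11}$$
Put $B_1=X$ and $U=B_{n+1}=m_{n+1}$. As in [1], the nonlinearities enter only through their bounds on a compact set. For $i=1,\dots,n$, let
$$F_i=\sup\{f_i^*(\bar x_i):|x_j|\le B_j,\ j\le i\},\qquad L_i=F_i+2\overline g_iB_{i+1},\qquad V_i=(1-\mu)\underline g_im_{i+1}.$$
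We require
$$4L_iT_i\le\nu,\qquad i=1,\dots,n, \tag{12}$$
$$\mu\underline g_im_{i+1}\ge F_i+\overline g_i(R+1),\qquad i=2,\dots,n. \tag{13}$$

These conditions are met by choosing $T_1,\dots,T_n$ small, in this order. Indeed, $L_i$ is already fixed when $T_i$ is chosen. For $i<n$, so are $P_{i+1}$ and $F_{i+1}$, whereas $m_{i+2}\to\infty$ as $T_i\to0$. In particular, every sufficiently small $T_1$ can be used. No growth condition is needed, because the ratios $K_i$ do not depend on the amplitudes.

For $i=2,\dots,n$, the definitions and (13) give
$$P_i=V_ik_iT_i\ge m_i\ge R+1,\qquad K_i^2m_i\le K_iP_i\le B_i.$$
Consequently, for $i=1,\dots,n$,
$$K_iV_i=(1+\mu)\overline g_iK_{i+1}^2m_{i+1}\le L_i.$$
Let $p_i^\pm$ be the triangles of Lemma 2 for the data $K_i,V_i,T_i,k_i,\ell_i$. By (5) and (11), their means are $m_i$ and $K_i^2m_i$.

*Lemma 3:* Suppose that Assumptions 1 and 3, (3), (12) and (13) hold. Let $c_1$ be any signal with values $\pm1$ that is constant on $1$-slots. Let $x$ solve (1), (9) on $[0,t_*]$ with $|x_1|\le X$. Then $|x_i|<B_i$ on $[0,t_*]$ for $i=2,\dots,n$. Moreover, on the $(i-1)$-slot that starts at $s$, up to time $t_*$,
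$$p_i^-(t-s)-e_i\le c_{i-1}x_i(t)\le p_i^+(t-s)+e_i, \tag{14}$$
where $e_i=R+\nu$ if $s=0$ and $e_i=\delta_i+\nu$ otherwise.

*Proof:* If some $|x_i|$ with $i\ge2$ reaches $B_i$, replace $t_*$ by the first such time. On $[0,t_*]$ we then have $|f_i|\le F_i$ and $|\dot x_i|\le L_i$. We prove (14) by downward induction. It holds for the index $n+1$ with $p_{n+1}^\pm\equiv U$ and $e_{n+1}=0$.

Step $i$ $(i=n,\dots,2)$: Use (14) for the index $i+1$, together with $p_{i+1}^\pm\ge0$ and $e_{i+1}\le R+1$. On each $i$-slot,
$$\underline g_ip_{i+1}^--F_i-\overline g_i(R+1)\le c_i\dot x_i\le\overline g_ip_{i+1}^++F_i+\overline g_i(R+1).$$
Integrate over a complete $i$-slot $[\tau,\tau+T_i]\subset[0,t_*]$ and use (13). This yields
$$V_iT_i\le c_i\,[x_i(\tau+T_i)-x_i(\tau)]\le K_iV_iT_i. \tag{15}$$
By (3), (9) and (15), Lemma 2 applies to $x_i$ on every $(i-1)$-slot whose initial value has modulus at most $P_i$.

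The first slot has this property because $|x_i(0)|\le R$. If a complete slot has it, then the next slot starts with $|x_i|\le\delta_i+L_iT_i\le R+1\le P_i$. Hence all slots have it. The constant $e$ in (6) is at most $R+3L_iT_i$ on the first slot, and at most $\delta_i+4L_iT_i$ afterwards. By (12), this proves (14).

Finally, (14) gives $|x_i|\le K_iP_i+R+1<B_i$ on $[0,t_*]$. So no $B_i$ was reached. ∎

### C. Main results

***Theorem 1:*** Let Assumptions 1–3 hold and let $0<\varepsilon\le1$. Take $\nu=\varepsilon$, $X>Y+\varepsilon$ and any $\mu\in(0,1)$. Choose $m_2$ so large that $V_1\ge\Lambda$ and (13) also holds for $i=1$. Choose the periods to satisfy (12) and (13). Then every maximal solution of (1), (8), (9) has the following properties.

1) It exists on $[0,\infty)$, with $|u|=U$ and $|x_i|<B_i$ for all $i$.

2) It satisfies (4) for all $t\ge0$.

*Proof:* The input is constant on each $n$-slot. Hence solutions exist locally and can be continued while they remain bounded.

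Consider an interval $[0,t_*]$ on which $|y|\le X$. Lemma 3 applies there, and $|\dot y|\le L_1$. Since (13) holds for $i=1$, the derivation of (15) is valid for $i=1$ as well.

The function $z=y-y_U$ is $2L_1$-Lipschitz, because $\Lambda\le V_1\le L_1$. If $z>0$ at the start of a complete $1$-slot, then $c_1=-1$. By (15) and $V_1\ge\Lambda$, the value of $z$ at the end of that slot is no larger. Since $z(0)\le0$, Lemma 1 gives $z\le2L_1T_1$ at grid times. Therefore $z\le4L_1T_1\le\varepsilon$ on $[0,t_*]$. The same argument applies to $y_L-y$.

Thus (4) holds on $[0,t_*]$, and $|y|\le Y+\varepsilon<X$. The output never reaches $\pm X$, so Lemma 3 bounds the whole state and the solution is global. ∎

*Corollary 1:* Let Assumption 1 hold, and let the states be quantized with $|q(x_i)-x_i|\le\delta_0$. Let $x(0)$ be arbitrary, let $\varepsilon>0$, and let $r$ be bounded and Lipschitz with $r(0)=q(x_1(0))$. There is a controller, designed from the initial reading, that afterwards reads only
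$$\operatorname{sgn}(q(x_1)-r),\quad\operatorname{sgn}q(x_2),\ \dots,\ \operatorname{sgn}q(x_n),$$
keeps all signals bounded, and guarantees
$$|y(t)-r(t)|\le\delta_0+\varepsilon,\qquad t\ge0. \tag{16}$$

*Proof:* Apply Theorem 1 with $I=[r-\delta_0,r+\delta_0]$, $\delta_i=\delta_0$ and $R=\delta_0+\max_{i\ge2}|q(x_i(0))|$. ∎

*Remark 2:* Let $\rho$ be the performance function of [1], which decreases from $1$ to $0$, and take $r=\rho\,q(x_1(0))$. Then (16) implies
$$|y(t)-\rho(t)x_1(0)|\le(1+\rho(t))\delta_0+\varepsilon.$$
This contains the performance bound of [1, Theorem 1]. The result is global in the same sense as there: any initial state is allowed, and the parameters depend on its reading.

*Remark 3:* The controller (8), (9) is a finite automaton with $n$ stored bits and a counter modulo $T_1/T_n$. When level $i$ reads its bit, every level $j>i$ is in the first case of (9). So at most one bit is read per sampling instant, on a fixed periodic schedule.

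## III. BFPPC with known quantizer thresholds

We now determine which envelopes a given output quantizer can support. Two classical ideas are used: a threshold crossing carries exact information [16], and a tube can be tested by propagating the set of possible states [17].

*Assumption 4:* All $g_i$ equal $1$, and $\phi=f_1^*$ is positive and locally Lipschitz. In place of (2), the output is read by a quantizer with a known, locally finite threshold set $\Theta$ that meets $I(0)$. Its reading is constant on each component of $\mathbb R\setminus\Theta$. For each $\theta\in\Theta$, it supplies a bit that equals $\operatorname{sgn}(y-\theta)$ when $y\ne\theta$. The comparator for $x_2$ may be centred at a known value $\vartheta$, in which case $x_2-\vartheta$ replaces $x_2$ in (3) and in Assumption 3. Its tolerance $\delta_2$ is known.

Put
$$D(t)=y_U(t)-y_L(t),\qquad G=\{t\ge0:\ I(t)\cap\Theta\ne\emptyset\}.$$
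The set $G$ is closed and contains $0$. The components of its complement are called *gaps*. For $0\le w\le D(t)$, let
$$\Gamma(t,w)=\min\{\phi(a)+\phi(a+w):\ [a,a+w]\subset I(t)\}, \tag{17}$$
and let $\Gamma(t,w)=\Gamma(t,D(t))$ for $w>D(t)$. Writing $a=y_L+\sigma(D-w)$ with $\sigma\in[0,1]$ shows that $\Gamma$ is Lipschitz in $(t,w)$. It is also bounded above and bounded away from zero.

Define $w(t)=0$ on $G$. On a gap with left end $t_-$, define $w$ by
$$\dot w=\Gamma(t,w)+2\delta_2,\qquad w(t_-)=0. \tag{18}$$
The function $w$ measures the uncertainty about $y$ that builds up while no threshold is available. The criterion is
$$w(t)\le D(t)\quad\text{for all }t\ge0. \tag{19}$$

### A. BFPPC controller

Assume (19), and let $r$ be a $\Lambda$-Lipschitz reference with $r(t)\in I(t)$. We keep (9) and replace only (8). The proof of Lemma 3 does not need the first equation of (1). The lemma therefore applies with $x_2-\vartheta$ in place of $x_2$, after the bounds $f_i^*$, $i\ge2$, are translated.

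Let $X=Y+1$ and $\nu=\eta=1/N$, where $N\ge3$ is an integer. Choose $m_2$, then $\mu$, then $T_1$, so that
$$m_2\ge|\vartheta|+F_1+R+2+\frac{2X}{\eta^2},\qquad(K_2^2-1)m_2\le\eta,\qquad(F_1+|\vartheta|+B_2)T_1\le\eta. \tag{20}$$
The second choice is possible because $K_2\to1$ as $\mu\to0$ when all $g_i=1$. Require also that $\eta^2/T_1$ is an integer and that (12) and (13) hold.

Call $[j\eta,(j+1)\eta]$ the $j$th *block*, and divide it into $N$ *parts* of length $\eta^2$. A block is *marked* if it meets $G$. Block $0$ is marked. The controller maintains an estimate $\hat y$ as follows.

- In a marked block, choose $\theta_j\in\Theta\cap I(s)$ for some $s$ in the block. During the first part, called a *search*, use $c_1=-\operatorname{sgn}(y-\theta_j)$. At its end, reset $\hat y$ to $\theta_j$. Put $r_j=r(j\eta)$ and $\beta_j=0$.
- In an unmarked block, put $w_j=w(j\eta)$, and let $a_j$ attain the minimum in (17) at $(j\eta,w_j)$. Put $r_j=a_j+w_j/2$ and $\beta_j=[\phi(a_j+w_j)-\phi(a_j)]/2$.

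Outside searches, use
$$c_1=-\operatorname{sgn}(\hat y-r_j),\qquad\dot{\hat y}=\vartheta+c_1m_2+\beta_j. \tag{21}$$
All signs are evaluated at the start of each $1$-slot.

### B. Main results

***Theorem 2:*** Let Assumptions 1, 3 and 4 and condition (3) hold.

1) Suppose that (19) holds, and let $\varepsilon>0$. For all large $N$, the controller above enforces $I$ with tolerance $\varepsilon$. In addition,
$$|y(t)-r(t)|\le\varepsilon\quad\text{for }t\in G\setminus\mathcal E, \tag{22}$$
where the periodic set $\mathcal E=\bigcup_j[j\eta,j\eta+2\eta^2)$ has density $2\eta\le\varepsilon$.

2) Suppose that $\delta_2=0$ and (19) fails. Then $I$ is not enforceable, even if $x(0)$ is known and $x_2,\dots,x_n$ are measured exactly at all times.

In particular, for $\delta_2=0$ the envelope is enforceable if and only if (19) holds.

*Proof:* For part 1, work on an interval $[0,t_*]$ on which $|y|\le X$. Constants in $O(\cdot)$ depend only on $\phi,Y,\Lambda,\delta_2$. Let $\lambda$ be a Lipschitz constant of $\phi$ on $[-X,X]$. By (18) and (19), every gap has length at most $S=Y/\min_{[-X,X]}\phi$.

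Step 1 (motion over slots): Put $\xi=x_2-\vartheta-c_1m_2$. By (14) and (20), the mean of $\xi$ over a complete $1$-slot has modulus at most $\delta_2+2\eta$. The first slot is an exception, with the bound $R+2\eta$. An incomplete slot contributes at most $(B_2+m_2)T_1\le2\eta$ to an integral of $\xi$. Hence
$$\Big|\int_s^t\xi\Big|\le(\delta_2+2\eta)(t-s)+4\eta,\qquad T_1\le s\le t. \tag{23}$$

We have $\dot y=f_1+\vartheta+c_1m_2+\xi$ and $|\beta_j|\le F_1$. By (20), both $y$ and the solution $\hat y$ of (21) vary by at most $\eta$ within a $1$-slot. Over a complete slot, both move in the direction $c_1$ by at least $2XT_1/\eta^2$. Lemma 1 with $\delta=0$ now gives two facts.

(a) During a search, $y$ stays within $2\eta$ of the segment that joins $y(j\eta)$ to $\theta_j$. At its end, $|y-\theta_j|\le\eta$.

(b) While (21) is used in block $j$, $\hat y$ stays within $2\eta$ of the segment that joins its starting value to $r_j$. After one part, $|\hat y-r_j|\le2\eta$. The starting value is $\theta_j$ in a marked block, and is within $2\eta$ of $r_{j-1}$ otherwise.

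Step 2 (marked blocks after the search): The error $\tilde y=y-\hat y$ satisfies
$$\dot{\tilde y}=f_1-\beta_j+\xi.$$
By (a) and (23), $\tilde y=O(\eta)$ on the rest of the block. Both $\theta_j$ and $r_j$ are within $O(\eta)$ of $I(t)$ on this block. By (b), so is $y(t)$. After the second part we also have $|y-r|=O(\eta)$.

Step 3 (unmarked blocks): Consider a maximal run of unmarked blocks, starting at $s_0$. It lies in one gap, so its length is at most $S$. The preceding block is marked, and thus $w(s_0)=O(\eta)$ and $\tilde y(s_0)=O(\eta)$. We claim that on the run
$$|\tilde y|\le w/2+O(\eta). \tag{24}$$

Put $\zeta=\tilde y-w/2$, so that
$$\dot\zeta=f_1-\beta_j-\tfrac12\Gamma(t,w)+\xi-\delta_2.$$
Outside the first part of block $j$, (b) gives $y=a_j+w_j+\zeta+O(\eta)$. Therefore
$$f_1\le\phi(a_j+w_j)+\lambda|\zeta|+O(\eta),\qquad\beta_j+\tfrac12\Gamma(t,w)=\phi(a_j+w_j)+O(\eta).$$
This gives $\dot\zeta\le\lambda|\zeta|+\xi-\delta_2+O(\eta)$. On the first parts, whose total length in the run is at most $S\eta$, we have $\dot\zeta\le\xi-\delta_2+O(1)$. With (23), it follows that for $s\le t$ in the run,
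$$\zeta(t)\le\zeta(s)+\lambda\int_s^t|\zeta|+O(\eta).$$
If $\zeta(t)>0$, let $s$ be the last earlier zero of $\zeta$ in the run, or $s_0$ if there is none. Gronwall's inequality on $[s,t]$ gives $\zeta(t)=O(\eta)$.

For $\zeta=-\tilde y-w/2$, repeat this argument with $y=a_j-\zeta+O(\eta)$ and $\frac12\Gamma-\beta_j=\phi(a_j)+O(\eta)$. This proves (24).

On block $j$, the point $r_j$ is within $O(\eta)$ of the interval $[y_L+w/2,\ y_U-w/2]$, by construction. The same holds for $r_{j-1}$ if block $j-1$ is unmarked. It also holds if that block is marked, because then $w=O(\eta)$ on block $j$. By (b) and (24), $y(t)$ is within $O(\eta)$ of $I(t)$.

Step 4 (searches and continuation): The bounds in Steps 2 and 3 do not depend on where in $[-X,X]$ a search started. Thus every search starts within $O(\eta)$ of the envelope, with a constant independent of $j$. By (a), $y$ stays within $O(\eta)$ of the envelope during the search.

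For large $N$, all these errors are below $\min\{\varepsilon,1/2\}$. Hence $|y|$ never reaches $X$, and Lemma 3 gives boundedness and global existence. This proves (4), and Step 2 proves (22).

Step 5 (necessity): Let $\delta_2=0$ and $w(t_1)>D(t_1)$. Then $t_1$ lies in a gap with left end $t_-$. By continuous dependence, there is $t_0\in(t_-,t_1)$ such that the solution of
$$\dot w_0=\Gamma(t,w_0),\qquad w_0(t_0)=0,$$
satisfies $w_0(t_1)>D(t_1)$. The union of the intervals $I(t)$, $t_0\le t\le t_1$, is a compact interval disjoint from $\Theta$. For small $\varepsilon$, its $2\varepsilon$-neighbourhood lies in one quantizer cell.

Suppose that a controller enforces $I$ with tolerance $\varepsilon$. Consider two plants with $f_i=0$ for $i\ge2$, with $f_1=0$ before $t_0$, and with $f_1=\pm\phi(y)$ from $t_0$ on. Take a closed-loop solution $(y^+,x_2,\dots,x_n)$ of the first plant. Put $y^-=y^+$ up to $t_0$, and let $\dot y^-=-\phi(y^-)+x_2$ afterwards.

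Up to $t_1$, as long as $y^-$ remains in the cell, $(y^-,x_2,\dots,x_n)$ produces the same record and hence the same input. It is then a closed-loop solution of the second plant and must satisfy (4). Consequently $y^-$ remains in the cell and satisfies (4) on all of $[t_0,t_1]$.

Put $d=y^+-y^-\ge0$. Projecting $y^\pm$ onto $I(t)$ moves each by at most $\varepsilon$. Thus
$$\dot d=\phi(y^+)+\phi(y^-)\ge\Gamma(t,d)-C\varepsilon.$$
By comparison, $d(t_1)\ge w_0(t_1)-C'\varepsilon$, with $C,C'$ independent of $\varepsilon$. But (4) gives $d(t_1)\le D(t_1)+2\varepsilon$. This is a contradiction for small $\varepsilon$. ∎

*Remark 4:* Take the uniform quantizer with step $l_0=2\delta_0$ and $\Theta=l_0(\mathbb Z+\frac12)$. The envelope $[r-\delta_0,r+\delta_0]$ always contains a threshold, so $w\equiv0$ for any $\delta_2$. Under Assumption 4, (16) then holds at all times and $|y-r|\le\varepsilon$ holds outside $\mathcal E$. Some exceptional times are unavoidable. An envelope that eventually equals $[-E,E]$ with $E<\delta_0$ has an infinite gap, so it is not enforceable.

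## IV. Necessity of the sensing requirements

In this section $g_i\equiv1$. The phrase "keeps the state bounded" refers to the control problem of Section II without (4).

***Theorem 3:*** Let $\delta_0>0$.

1) Fix $i\in\{1,\dots,n\}$, and let $f_i^*=A(1+x_i^4)$ with $A=2\max\{1,1/\delta_0\}$. Suppose that $x_i$ is not measured, and that all other states are read continuously with arbitrary errors of modulus at most $\delta_0$. Then no controller keeps the state bounded, even if $x(0)=0$ is known.

2) Let $f_n=x_n^2$ and $f_j=0$ for $j<n$. No single controller that reads only the bits (2), (3) keeps the state bounded for all initial states with $y(0)\in I(0)$.

3) Suppose that the output, including its initial value, is known only up to an arbitrary error of modulus at most $\delta_0$. For any reference $r$ and time $t$, no controller can guarantee $|y(t)-r(t)|<\delta_0$.

*Proof:* 1) Suppose that such a controller exists. Let $x^0$ be a global closed-loop solution for $f\equiv0$ with exact readings. Define
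$$\dot z_\pm=\pm A\big(1+(x_i^0+z_\pm)^4\big),\qquad z_\pm(0)=0,$$
on their maximal common interval $[0,t_*)$. Then $z_-\le0\le z_+$. By convexity, $s=(z_+-z_-)/2$ satisfies $\dot s\ge A(1+s^4)$. Therefore
$$t_*\le\frac1A\int_0^\infty\frac{ds}{1+s^4}<1,\qquad\int_0^{t_*}|z_\pm|\,dt\le\frac2A\int_0^\infty\frac{s\,ds}{1+s^4}=\frac{\pi}{2A}\le\delta_0.$$
At least one of $z_\pm$ is unbounded on $[0,t_*)$.

Apply the input of $x^0$ to the plants with $f_i=\pm f_i^*$ and $f_j=0$ for $j\ne i$. Their $i$th states are $x_i^0+z_\pm$. Their states with index $j>i$ equal $x_j^0$. Those with index $j<i$ differ from $x_j^0$ by iterated integrals of $z_\pm$, hence by at most $\delta_0$. The record of $x^0$ is thus admissible for both plants. Both trajectories are closed-loop solutions, and one is unbounded.

2) Let $u^+$ be the response to the record in which all bits always equal $1$, and put $J=\int_0^1|u^+|$. Take $y(0)=y_U(0)$ and $x_i(0)=a+J$ for $i\ge2$, where $a>\max\{1,\Lambda,\delta_2,\dots,\delta_n\}$. Under $u^+$, for $t\le1$,
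$$x_n(t)\ge a+\int_0^tx_n^2.$$
Hence $x_n$ escapes by time $1/a<1$. Until then $x_i\ge a$ for $i\ge2$, and $y\ge y_U$. The constant record is therefore admissible, and this is a closed-loop solution.

3) Take a closed-loop solution for $f\equiv0$ with exact readings, and shift $y$ by $\pm\delta_0$. Both shifted trajectories solve (1) with the same input, and the original record is admissible for both. One of them has $|y(t)-r(t)|\ge\delta_0$. ∎

*Remark 5:* The mechanism in part 1, a finite escape that the measurements do not reveal, goes back to Mazenc, Praly and Dayawansa [18]. Part 1 uses arbitrary bounded errors. It makes no claim about noise-free quantizers with known thresholds.

## V. Design examples

The following examples are calculations from the formulas above, not simulations.

First, take the system used in [1],
$$\dot x_1=x_1^2-\sin x_1+x_2,\qquad\dot x_2=x_1x_2^2+u,$$
with $x(0)=(1,0)$ and $\delta_0=0.05$. Let $r(t)=(1+\cos t)/2$ for $t<\pi$, and $r(t)=0$ afterwards. Use $f_1^*=1+x_1^2$ and $f_2^*=|x_1|x_2^2$, with $R=\varepsilon=0.05$, $X=1.2$ and $\mu=1/3$. Then $K_2=2$ and $\ell_2=3$. The conditions of Theorem 1 hold with
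$$m_2=10.5,\quad B_2=114.05,\quad T_1=5\times10^{-5},\quad k_2=13500,\quad U=6.72\times10^6.$$
Thus $|y-r|\le0.1$ for all $t$, although only the sign of $q(x_2)$ is read. The input and the sampling rate are very large, and we have not tried to optimize them.

Second, in Theorem 2 let $f_1^*\equiv F>0$ and $\delta_2=0$, with any $n$ and any bounds $f_2^*,\dots,f_n^*$. Let the output quantizer be uniform with step $l_0$. Let $r$ move at speed $v>0$ from one threshold to another and then rest. For $E<l_0/2$, the envelope $[r-E,r+E]$ has gaps of length $(l_0-2E)/v$, on which $\dot w=2F$. It is therefore enforceable exactly when
$$E\ge\frac{Fl_0}{v+2F}.$$
This optimal error bound applies at every instant and is strictly smaller than the quantization bound $l_0/2$.

## VI. Conclusion

One bit per state is enough for prescribed performance in strict-feedback systems with nonlinearities of arbitrary known growth. The design needs known positive constant bounds on the control coefficients and a bound on the initial state. Under Assumption 4, with a noise-free comparator for $x_2$, condition (19) describes all enforceable envelopes, and finer sensors for the inner states add none. We have not determined the least input amplitude or sampling rate. Nor have we treated control coefficients that grow without bound in the inner states, which [1, Theorem 2] allows when the states are measured exactly.

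## References

[1] Z. Liu, J. Huang, C. Wen, J. Zhou and X. Huang, "Quantized control of non-Lipschitz nonlinear systems: a novel control framework with prescribed transient performance and lower design complexity," arXiv:2211.15036, 2022.

[2] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, pp. 2090–2099, 2008.

[3] A. Ilchmann, E. P. Ryan and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[4] R. A. Freeman and P. V. Kokotović, "Global robustness of nonlinear systems to state measurement disturbances," *Proc. IEEE Conf. Decision and Control*, 1993.

[5] T. Liu, Z.-P. Jiang and D. J. Hill, *Nonlinear Control of Dynamic Networks*. CRC Press, 2014.

[6] J. Zhou, C. Wen, W. Wang and F. Yang, "Adaptive backstepping control of nonlinear uncertain systems with quantized states," *IEEE Trans. Autom. Control*, vol. 64, 2019.

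[7] L. N. Bikas and G. A. Rovithakis, "Tracking performance guarantees in the presence of quantization for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 66, pp. 3311–3316, 2021.

[8] X. Huang and Y. Song, "Comments on 'Tracking performance guarantees in the presence of quantization for uncertain nonlinear systems'," *IEEE Trans. Autom. Control*, vol. 67, pp. 3223–3225, 2022.

[9] T. Liu, Z.-P. Jiang and D. J. Hill, "Quantized stabilization of strict-feedback nonlinear systems based on ISS cyclic-small-gain theorem," *Math. Control Signals Syst.*, vol. 24, 2012.

[10] C. De Persis, "Robust stabilization of nonlinear systems by quantized and ternary control," arXiv:0810.0806, 2008.

[11] D. Liberzon and S. Trenn, "The bang-bang funnel controller for uncertain nonlinear systems with arbitrary relative degree," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[12] J. Schaa and T. Berger, "Event-triggered funnel control for output reference tracking of unknown nonlinear systems," arXiv:2610.22153, 2026.

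[13] T. Berger, H. Gernandt and P. Mitra, "Euler time-discretization of funnel-controlled dynamics," arXiv:2610.27185, 2026.

[14] M. Kryachkov, A. Polyakov and V. Strygin, "Finite-time stabilization of an integrator chain using only signs of the state variables," *Proc. Int. Workshop on Variable Structure Systems*, 2010.

[15] P. K. Trivedi and B. Bandyopadhyay, "Finite-time stabilization of uncertain triple integrator with only switch and gain," *Proc. IECON*, pp. 3942–3946, 2011.

[16] D. F. Delchamps, "Extracting state information from a quantized output record," *Syst. Control Lett.*, vol. 13, 1989.

[17] D. P. Bertsekas and I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, vol. 7, 1971.

[18] F. Mazenc, L. Praly and W. P. Dayawansa, "Global stabilization by output feedback: examples and counterexamples," *Syst. Control Lett.*, vol. 23, 1994.
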